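# Separation Makes Sufficiency Tractable: Approximating the Fairness Trade-off in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficiency (calibration within groups) and separation (equalized odds) usually cannot hold together, so one must ask which approximate combinations of them, and of accuracy, a population allows. We study this non-convex problem for any number of labels and any family of groups, which may overlap and be arbitrarily small. The input is an explicitly given finite distribution, and the sufficiency gap is a total variation distance averaged over the predictor's outputs.

Suppose that some predictor has sufficiency gap $\alpha$, $(\varepsilon,\delta)$-separation and error $\ell$. For fixed $\varepsilon$ and $\gamma>0$, we find in polynomial time a randomized calibrated score with the same separation and error guarantees and sufficiency gap at most $\alpha+\delta+\gamma$. For $\delta=0$ this is an approximation scheme for the whole trade-off. For the objective $\max(\Delta^{\rm suff},\Delta^{\rm sep})$ it gives $2\,\mathrm{OPT}+\gamma$.

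Unless 3SAT can be solved in time $2^{\tilde O(\sqrt N)}$, both the loss $\delta$ and the factor 2 are optimal. Under the same assumption, without a separation requirement one cannot efficiently tell a best sufficiency gap of 0 from one near 1. The hard instances have many labels and groups, and features that do not determine the group. We also give a convex loss whose minimizer is a randomized classifier within a factor 4 of OPT, with at most twice the error.

## 1 Introduction

The dispute over the COMPAS recidivism score turned on two notions of fairness. *Sufficiency* asks that a prediction mean the same thing in every group. *Separation* asks that people with the same outcome receive the same distribution of predictions in every group. For binary outcomes with unequal base rates, only a predictor that determines the outcome satisfies both [Chouldechova, 2017; Kleinberg et al., 2017]. One response has been to choose a single criterion [Pleiss et al., 2017].

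Gultchin et al. [2022] argued for balancing the two. They asked how well one criterion can be optimized when the others are held at prescribed levels, and proposed to minimize $\max(\Delta^{\rm suff},\Delta^{\rm sep})$, the larger of the two violations. Their theorem gives a necessary condition for both violations to be small. It does not say which trade-offs a given data distribution permits, and their training procedures have no optimality guarantee.

The obstacle is sufficiency. Separation and misclassification constraints are linear in a randomized predictor, while sufficiency compares ratios. With two labels one can enumerate the possible predictive values. With $k$ labels that enumeration takes time exponential in $k$.

One might expect a second fairness criterion to make matters worse. We show that separation is what makes sufficiency tractable, and we determine how much it helps.

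### 1.1 Our contributions

All results concern a finite distribution given as input and the gaps defined in Section 3.1.

- **A polynomial-time algorithm (Theorem 1).** Given budgets for sufficiency, $(\varepsilon,\delta)$-separation and error, a linear program either proves them unattainable or yields a calibrated score. The score meets the last two budgets exactly and exceeds the first by at most $\delta+\gamma$. The exponent of the running time depends only on $\varepsilon$ and $\gamma$. It does not depend on the number of labels, the number or size of the groups, or the base rates.
- **A matching lower bound (Theorem 2).** Unless 3SAT has a $2^{\tilde O(\sqrt N)}$-time algorithm, the loss $\delta$ cannot be reduced at any budget with $\alpha+\delta\le1$. Up to an arbitrarily small additive term, the best polynomial-time factor for $\max(\Delta^{\rm suff},\Delta^{\rm sep})$ is then exactly 2.
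- **A convex loss for classifiers (Theorem 3).** A small linear program returns a randomized classifier within a factor 4 of the optimum over all predictors. There is no additive term, and the error at most doubles.

Section 3 states the results, Section 4 gives the programs, and the Appendix contains the proofs.

## 2 Background

**Balancing the two criteria.** For binary labels, Celis et al. [2019] handle linear-fractional constraints through a family of linear problems, and Hsu et al. [2022] post-process scores by mixed-integer programming. Benger and Ligett [2026] solve binary classification under exact sufficiency, including minimization of the separation gap. Bell et al. [2023] study when small violations are jointly feasible, and Elzayn and Goldin [2026] give an identity linking the violations to squared error. We know of no earlier approximation guarantee for the joint problem in time polynomial in both the number of labels and the number of groups.

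**Many labels and many groups.** Alghamdi et al. [2022] post-process multi-class predictors under criteria that linearize, such as equalized odds. Calibration on overlapping groups goes back to Hébert-Johnson et al. [2018]. Testing full multi-class calibration needs exponentially many samples in $k$ [Gopalan et al., 2024], although it can be achieved online in $k^{\mathrm{poly}(1/\gamma)}$ rounds [Peng, 2025; Fishelson et al., 2025]. These calibration results do not optimize under separation constraints.

**Techniques.** Our algorithm builds on correlation rounding [Barak et al., 2011; Raghavendra and Tan, 2012] and information-theoretic de Finetti arguments [Brandão and Harrow, 2013]. The usual entropy potential would cost the logarithm of the inverse group size in the exponent. The new step is a truncated potential that uses separation to remove this cost.

The lower bound uses birthday repetition [Aaronson et al., 2014], with a block partition in the style of Babichenko et al. [2016]. It also uses scrambled truth tables and bit splitting from zero-knowledge proofs [Brassard et al., 1988; Dwork et al., 1992], and an amplification argument modeled on Raz [1998].

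## 3 Theoretical Contribution

### 3.1 Separation and Sufficiency

Let $X$ be the features, $A$ the protected attribute and $Y\in[k]$ the label, where $k\ge2$ and every label has positive probability. The input is the rational table of their joint law $P$ and a list of *groups*. A group $g$ is a set of values of $A$ with positive probability, and $P_g$ denotes $P$ conditioned on $A\in g$. The features may or may not determine $A$.

A *predictor* $S$ is a randomized function of $X$ with finitely many outputs. A *classifier* has outputs in $[k]$. A *calibrated score* $R$ outputs distributions on $[k]$ and satisfies $P(Y=\cdot\mid R)=R$. Writing TV for total variation distance, define

$$\Delta^{\rm suff}_g(S)=\sum_s P_g(S=s)\,\mathrm{TV}\big(P_g(Y\mid s),\,P(Y\mid s)\big),$$

$$\Delta^{\rm sep}_g(S)=\max_{y:\,P_g(y)>0}\mathrm{TV}\big(P_g(S\mid y),\,P(S\mid y)\big).$$

The *error* of $S$ is the misclassification probability of the best decision rule based on $S$.

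We say that $S$ has *$(\varepsilon,\delta)$-separation on $g$* if, for every label $y$ with $P_g(y)>0$ and every set $B$ of outputs,

$$P_g(S\in B\mid y)\le e^{\varepsilon}P(S\in B\mid y)+\delta .$$

Equivalently, $\sum_s\big(P_g(s\mid y)-e^\varepsilon P(s\mid y)\big)^+\le\delta$ for each such $y$. This property survives any randomized post-processing of $S$. For $\varepsilon=0$ it says that $\Delta^{\rm sep}_g\le\delta$. We take $e^\varepsilon$ and all other budgets to be rational.

Finally, $\mathrm{OPT}(\ell)$ is the infimum of

$$\Phi(S)=\max_g\max\big(\Delta_g^{\rm suff}(S),\,\Delta_g^{\rm sep}(S)\big)$$

over all predictors with error at most $\ell$. We assume that such a predictor exists.

**How do these notions relate to those of Gultchin et al.?** For a binary classifier and binary labels, our separation gap equals theirs, and their pairwise $(\varepsilon,\delta)$-separation implies ours. Their sufficiency gap takes the worst output, whereas ours averages over outputs, as expected calibration error does. Under their assumption that each output has probability at least $c$ in each group, the two differ by a factor of at most $1/c$. Our guarantees are for the averaged gap.

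### 3.2 Theoretical Result: What Separation Buys

A *budget* consists of $\varepsilon\ge0$, an error level $\ell$, and numbers $\alpha_g,\delta_g\ge0$ for each group. A predictor *meets* the budget if its error is at most $\ell$ and, on every $g$, it has $\Delta_g^{\rm suff}\le\alpha_g$ and $(\varepsilon,\delta_g)$-separation.

**Theorem 1.** *Let $0<\gamma\le1$. Given a distribution, groups and a budget, an algorithm running in time*

$$\mathrm{poly}(\text{input size})\cdot k^{O\left((\varepsilon+\log(2/\gamma))/\gamma^2\right)}$$

*does one of the following.*

1. *It certifies that no predictor meets the budget.*
2. *It returns a randomized calibrated score with error at most $\ell$ that, on every group $g$, has $(\varepsilon,\delta_g)$-separation and $\Delta^{\rm suff}_g\le\alpha_g+\delta_g+\gamma$.*

When all $\delta_g=0$, the only loss is $\gamma$, for any fixed $\varepsilon$. Taking $\varepsilon=0$ instead gives the following.

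**Corollary 1.** *For fixed $\gamma>0$, one can find in polynomial time a randomized calibrated score with error at most $\ell$ and $\Phi\le2\,\mathrm{OPT}(\ell)+\gamma$.*

The next theorem shows that the term $\delta_g$ cannot be avoided.

**Theorem 2.** *Fix rational $\alpha,\delta\ge0$ with $\alpha+\delta\le1$, and fix $\eta>0$. A 3SAT instance of size $N$ can be converted in time $2^{\tilde O(\sqrt N)}$ into a distribution with disjoint groups such that:*

1. *If the instance is satisfiable, some predictor has $\Delta_g^{\rm suff}\le\alpha$ and $\Delta_g^{\rm sep}\le\delta$ on every group.*
2. *Otherwise, every predictor has $\Delta_g^{\rm suff}\ge\alpha+\delta-\eta$ on some group.*

The gaps of an explicitly given predictor can be evaluated in polynomial time. So, unless 3SAT can be solved in time $2^{\tilde O(\sqrt N)}$, no polynomial-time algorithm can do any of the following.

- Replace $\alpha+\delta+\gamma$ in Theorem 1 by $\alpha+\delta-\gamma$ for a fixed $\gamma>0$. This holds even if its output may violate separation and accuracy arbitrarily.
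- Achieve $c\cdot\mathrm{OPT}(1)+\gamma$ for fixed $c<2$ and $\gamma<1-c/2$. To see this, take $\alpha=\delta=1/2$.
- Distinguish the existence of an exactly sufficient predictor from all predictors having a gap of at least $1-\eta$. To see this, take $\alpha=0$ and $\delta=1$.

The assumption is much weaker than the exponential time hypothesis. In the hard instances $X$ does not determine $A$. This is necessary for Theorem 2 as stated, since otherwise $S=X$ would be exactly sufficient.

Corollary 1 has an additive term and returns a score. The last theorem removes both features at the price of larger constants.

**Theorem 3.** *Suppose that some predictor meets a budget with $\varepsilon=0$. A linear program of polynomial size finds a randomized classifier $\hat Y$ with $P(\hat Y\ne Y)\le2\ell$ and, on every group,*

$$\Delta^{\rm sep}_g(\hat Y)\le\delta_g,\qquad \Delta^{\rm suff}_g(\hat Y)\le3\alpha_g+\delta_g .$$

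*Likewise, one can find in polynomial time a randomized classifier with $P(\hat Y\neq Y)\le2\ell$ and $\Phi(\hat Y)\le4\,\mathrm{OPT}(\ell)$.*

Here is the idea behind Theorem 1. We replace a prediction by a list of labels sampled from its posterior. Sufficiency says that, within each group, the true label could be swapped for one of the samples without being noticed. This is a linear condition on the law of the list.

To recover sufficiency from that condition, we need a prefix of the list after which the next sample says little more about the group. For a small group, this could take many samples. Separation, however, limits the evidence about the group to $e^\varepsilon$ times the evidence carried by the label itself, except on mass $\delta$. By symmetry, a new sampled label rarely carries more evidence than all the earlier ones. Only a window of log-likelihood ratios of width $O(\varepsilon+\log t)$ therefore matters after $t$ samples, whatever the size of the group.

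## 4 Methods

**The level-$t$ program.** The variables are the probabilities $K(w\mid x)$ of a predictor

$$W=(D,Z_1,\dots,Z_{2t})\in[k]^{2t+1}.$$

Write $W_j=(D,Z_1,\dots,Z_j)$. The constraints are:

- **(L1)** $K(d,z_1,\dots,z_{2t}\mid x)$ is symmetric in $z_1,\dots,z_{2t}$.
- **(L2)** Under $P$, the tuples $(W_{2t-1},Y)$ and $(W_{2t-1},Z_{2t})$ have the same law.
- **(L3)** Under each $P_g$, the laws of these two tuples are within TV distance $\alpha_g$.
- **(L4)** $W$ has $(\varepsilon,\delta_g)$-separation on each $g$.
- **(L5)** $P(D\ne Y)\le\ell$.

All the laws involved are linear in $K$. With auxiliary variables for positive parts, this is a linear program of size $\mathrm{poly}(\text{input size})\cdot k^{O(t)}$.

**Rounding.** Draw $J$ uniformly from $\{t,\dots,2t-1\}$ and output the score $R=P(Y=\cdot\mid J,W_J)$. This is a post-processing of $W$. Pairwise or label-specific separation constraints can therefore be added to (L4), and they too are preserved exactly.

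**The classical impossibility is level one.** Let $h_g(y)=P_g(Y=y)/P(Y=y)$, and suppose that $\alpha_g=\delta_g=\varepsilon=0$. By (L1)–(L3), the law of $(Y,Z_1)$ is symmetric under both $P$ and $P_g$. By (L4), $P_g(y,z)=h_g(y)P(y,z)$. Hence

$$\big(h_g(y)-h_g(z)\big)\,P(Y=y,Z_1=z)=0 .$$

For binary labels with unequal base rates this forces $Z_1=Y$, which is the classical theorem. Theorem 1 shows that the higher levels are complete when $\delta=0$: a budget that remains unattainable after raising each $\alpha_g$ by $\gamma$ is refuted at level $O((\varepsilon+\log(2/\gamma))/\gamma^2)$.

**A convex loss for classifiers.** For a classifier $\hat Y$, let $Q$ and $Q_g$ be the laws of $(Y,\hat Y)$ under $P$ and $P_g$. Impose the linear constraint that $\hat Y$ and $Y$ have the same law under $P$, and set

$$\mathcal L_g=\frac12\sum_{y,z}\big|Q_g(y,z)-h_g(z)\,Q(y,z)\big|+\mathrm{TV}\big(P_g(\hat Y),P_g(Y)\big).$$

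The weights $h_g$ depend only on the data, so $\mathcal L_g$ is convex and piecewise linear in the probabilities $P(\hat Y=z\mid x)$. Theorem 3 uses $\mathcal L_g$ in place of $\Delta_g^{\rm suff}$.

## 5 Conclusion

For an explicitly given distribution, a separation requirement turns sufficiency from a problem with no nontrivial efficient guarantee into one that can be solved up to the additive separation slack. Assuming that 3SAT has no $2^{\tilde O(\sqrt N)}$-time algorithm, this is the best possible. It gives a computational reason to balance the two criteria.

The exponent in Theorem 1 is large, so Theorem 3 is the more practical method. We have not treated generalization from samples or sufficiency at the worst output. Two further questions remain open: whether the loss $\delta$ can be avoided when the predictor observes the group, and where between 2 and 4 the best purely multiplicative factor for $\mathrm{OPT}(1)$ lies.

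## Appendix A: Proofs from Section 3

### A.1 Proof of Theorem 1 and Corollary 1

We begin with the martingale estimate behind the rounding. Logarithms are natural.

**Claim 1.** *Let $M_t,\dots,M_{2t}$ be a nonnegative martingale with mean 1 on a finite probability space. Let $H\ge0$ be determined at time $t$, and put $U_j=(\min(M_{j+1},H)-M_j)^+$. Then*

$$\frac1t\sum_{j=t}^{2t-1}\mathbb E\,U_j\le\sqrt{\frac{2+2\ln(1+\mathbb EH)}{t}} .$$

*Proof.* Define $\Psi(x)=\int_0^x\ln^+(H/z)\,dz$, with $\Psi=0$ if $H=0$. This function is nonnegative and concave. It equals $x(1+\ln(H/x))$ for $0<x\le H$, and equals $H$ for $x\ge H$. Its second derivative is $-1/x$ on $(0,H)$.

For $x>0$ and $x'\ge0$, concavity gives

$$\beta(x,x'):=\Psi(x)+\Psi'(x)(x'-x)-\Psi(x')\ge0 .$$

If $b:=\min(x',H)>x$, then Taylor's formula gives

$$\beta(x,x')=\int_x^b\frac{x'-z}{z}\,dz\ \ge\ \int_x^b\frac{b-z}{b}\,dz\ \ge\ \frac{(b-x)^2}{2x'} .$$

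Apply this with $x=M_j$ and $x'=M_{j+1}$. If $M_j=0$ then $M_{j+1}=0$, and such outcomes contribute nothing. The linear term has mean zero because $H$ is determined at time $t\le j$. With the convention $0/0=0$,

$$\mathbb E\Psi(M_j)-\mathbb E\Psi(M_{j+1})\ge\mathbb E\frac{U_j^2}{2M_{j+1}}\ge\frac{(\mathbb EU_j)^2}{2}.$$

The last step is Cauchy–Schwarz together with $\mathbb EM_{j+1}=1$. Summing over $j$ gives $\sum_j(\mathbb EU_j)^2\le2\,\mathbb E\Psi(M_t)$.

We have $\Psi(x)\le x+x\ln(1+H/x)$ for all $x>0$. Jensen's inequality for the probability measure with density $M_t$ therefore gives $\mathbb E\Psi(M_t)\le1+\ln(1+\mathbb EH)$. Cauchy–Schwarz over $j$ finishes the proof. ∎

*Proof of Theorem 1.* Put $\lambda=e^\varepsilon$.

**Step 1: an attainable budget makes the program feasible.** Suppose that $S$ meets the budget. Let $D$ be its best decision. Given $S$, draw $Z_1,\dots,Z_{2t}$ independently from $P(Y=\cdot\mid S)$. Then (L1) and (L5) are immediate, and (L4) holds because $W$ is a post-processing of $S$.

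The pairs $(S,Y)$ and $(S,Z_{2t})$ have the same law under $P$. Under $P_g$, their laws are at distance exactly $\Delta_g^{\rm suff}(S)$. Applying the channel $S\mapsto W_{2t-1}$ to both pairs gives (L2) and (L3).

So if the program is infeasible, a dual solution certifies that no predictor meets the budget.

**Step 2: the sufficiency gap of a prefix.** Take any feasible solution. Fix a group $g$ and an index $t\le j<2t$, and write $h=h_g$. By (L1), $(W_j,Z_{2t})$ and $(W_j,Z_{j+1})$ have the same law, both under $P$ and under $P_g$. Marginalizing (L2) then shows that $(W_j,Y)$ and $(W_j,Z_{j+1})$ have a common law $\nu$ under $P$.

Let $\varphi(w,y)$ and $\psi(w,y)$ be the densities, with respect to $\nu$, of the laws of these two pairs under $P_g$. Define

$$M_i(w)=\frac{P_g(W_i=w)}{P(W_i=w)} .$$

The variables $M_i=M_i(W_i)$ form a nonnegative martingale with mean 1 under $P$, and $\psi(w,y)=M_{j+1}(w,y)$.

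We have $M_j(w)\nu(w,y)=P_g(w)P(y\mid w)$ and $h(y)\nu(w,y)=P_g(y)P(w\mid y)$. Hence the definition of the sufficiency gap, (L3) and (L4) give, respectively,

$$\Delta_g^{\rm suff}(W_j)=\int(\varphi-M_j)^+d\nu,\qquad\int(\varphi-\psi)^+d\nu\le\alpha_g,\qquad\int(\varphi-\lambda h)^+d\nu\le\delta_g .$$

Pointwise,

$$(\varphi-M_j)^+\le(\varphi-\psi)^++(\varphi-\lambda h)^++\big(\min(\psi,\lambda h)-M_j\big)^+ .$$

Integrating, with expectations taken under $P$, we obtain

$$\Delta_g^{\rm suff}(W_j)\le\alpha_g+\delta_g+\mathbb E\Big(\min\big(M_{j+1},\lambda h(Z_{j+1})\big)-M_j\Big)^+ .\tag{1}$$

**Step 3: fixing the truncation level.** Let $H=\lambda\max_{i\le t}h(Z_i)$, which is determined by $W_t$. By (L1) and (L2), each $Z_i$ has the law of $Y$ under $P$. Thus $\mathbb Eh(Z_i)=1$ and $\mathbb EH\le\lambda t$.

Split the expectation in (1) according to whether $\lambda h(Z_{j+1})\le H$. It is at most

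$$\mathbb EU_j+\mathbb E\big[M_{j+1}\mathbf 1\{\lambda h(Z_{j+1})>H\}\big]=\mathbb EU_j+P_g\Big(h(Z_{j+1})>\max_{i\le t}h(Z_i)\Big).$$

The variables $Z_1,\dots,Z_t,Z_{j+1}$ are exchangeable under $P_g$, so the last probability is at most $1/(t+1)$.

The sufficiency gap of $S'=(J,W_J)$ is the average of the gaps of the prefixes $W_j$. Claim 1 therefore yields, for all groups at once,

$$\Delta_g^{\rm suff}(S')\le\alpha_g+\delta_g+\frac1{t+1}+\sqrt{\frac{2+2\ln(1+e^\varepsilon t)}{t}} .$$

For a suitable $t=O((\varepsilon+\log(2/\gamma))/\gamma^2)$, the last two terms sum to at most $\gamma$.

**Step 4: passing to the score.** The score $R=P(Y=\cdot\mid S')$ is calibrated. Passing from $S'$ to $R$ merges only outputs with the same posterior. By convexity of TV, no sufficiency gap increases.

The error of $R$ equals that of $S'$, which is at most $\ell$ because $S'$ contains $D$. Finally, $R$ inherits (L4) as a post-processing of $W$. ∎

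*Proof of Corollary 1.* Set $\varepsilon=0$ and $\alpha_g=\delta_g=\tau$ for all $g$, and minimize $\tau$ as a variable of the program. By Step 1 the minimum is at most $\mathrm{OPT}(\ell)$. The rounded score has $\Phi\le2\tau+\gamma$. ∎

### A.2 Proof of Theorem 2

We use the following form of the PCP theorem [Dinur, 2007], with occurrences bounded as in Papadimitriou and Yannakakis [1991].

> There are constants $d$ and $\eta_0>0$ and a polynomial-time map from 3SAT instances of size $N$ to 3-CNF formulas with $m\le N\,\mathrm{polylog}\,N$ clauses, in which each variable occurs in at most $d$ clauses. Satisfiable instances map to satisfiable formulas. For an unsatisfiable instance, every assignment violates at least $\eta_0m$ clauses.

Take the groups to be the values of $A$. For a joint law $P$ of $(S,A,Y)$, let $\tilde P(s,a,y)=P(s)P(a\mid s)P(y\mid s)$, and define

$$\mathrm{dep}(S)=\mathrm{TV}(P,\tilde P)=\sum_aP(a)\,\Delta_a^{\rm suff}(S).$$

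We first construct instances where the best value of dep is either 0 or at least a constant. We then amplify the constant to nearly 1, and finally dilute the instance to obtain $\alpha$ and $\delta$.

**Step 1: proofs whose local views do not depend on the assignment.** A *proof* has the following base bits, with arithmetic over $\mathbb F_2$.

- For each variable $i$, it has two bits $\sigma_i^0,\sigma_i^1$.
- For each clause $C$, it has a pointer $p\in\mathbb F_2^3$ and two tables $T^0,T^1$. Each table has one row for every element of $\mathbb F_2^3$, and each row is an assignment to the variables of $C$.

A subscript $C$ on an assignment denotes its restriction to the variables of $C$. Each clause has three tests.

- For $b\in\{0,1\}$, test $b$ reads $p$, $T^b$ and $\sigma_C^b$, and checks that $T^b(p)=\sigma^b_C$.
- Test 2 reads $T^0$ and $T^1$, and checks that every row of $T^0+T^1$ satisfies $C$.

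If all three tests pass, then $\sigma^0+\sigma^1$ satisfies $C$.

Each base bit is stored as the sum of a *left* and a *right* position. A test reads both positions of every base bit that it uses.

A satisfying assignment $\sigma$ gives a random proof $\pi$, as follows. Choose $\sigma^0$ uniformly and put $\sigma^1=\sigma+\sigma^0$. For each clause, fix a surjection $\Lambda_C$ from $\mathbb F_2^3$ onto its satisfying assignments, and fix $p_0$ with $\Lambda_C(p_0)=\sigma_C$. Independently for each clause:

1. Choose $p$ uniformly, and let $T(\cdot)=\Lambda_C(\cdot+p+p_0)$.
2. Put $T^0(p)=\sigma_C^0$, and choose the other rows of $T^0$ uniformly.
3. Put $T^1=T+T^0$.

Finally, split every base bit uniformly into its two positions.

All tests pass. Moreover, what a single test sees has a law that does not depend on $\sigma$. For test $b\in\{0,1\}$, the pointer and $T^b$ are independent and uniform, and $\sigma_C^b=T^b(p)$. For test 2, the table $T^0$ is uniform, and $T^0+T^1$ is an independent uniform shift of $\Lambda_C$.

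**Step 2: the features.** There are at most $57m$ base bits, and each clause involves at most 57 of them. Put $B=\lceil\sqrt m\rceil$, and partition the base bits into $O(B)$ blocks of size at most $B$.

Each block is involved in at most $dB$ clauses. We can therefore greedily color the clauses with $57dB$ colors so that clauses of the same color involve disjoint sets of blocks. In particular, a color class has $O(B)$ clauses, and they share no variables.

There are two kinds of question.

- A question $u$ is a color together with a test number. It reads that test for all clauses of the color.
- A question $v$ is a block together with a side, left or right. It reads that side of every bit in the block.

Each question reads $O(B)$ positions, and there are $O(m)$ pairs $(u,v)$.

Choose $u$ and $v$ independently and uniformly. Let $f$ and $f'$ be the values that they read in $\pi$, and set $X=(u,f,v,f')$. The law of $X$ has the following description, which does not refer to $\sigma$.

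- The answer $f$ consists of independent copies of the views in Step 1, with each bit split uniformly into two positions.
- On positions also read by $u$, the answer $f'$ agrees with $f$.
- On its other positions, $f'$ is uniform and independent of $f$. This is because neither question reads the opposite side of those bits.

We use this description to define $X$ for every formula, satisfiable or not. Its table can be computed in time $2^{O(\sqrt m)}$. With probability one, $f$ passes its tests and agrees with $f'$ on shared positions.

**Step 3: a constant gap.** Put $A^\circ=(u,f)$ and $Y^\circ=(v,f')$. Toss two fair coins $\xi,\zeta$ that the predictor does not see, and define the label and the group as follows.

- Let $Y=Y^\circ$ if $\xi=0$. Let $Y$ be a new symbol $*$ if $\xi=1$.
- Let $A=A^\circ$ if $\zeta=0$. If $\zeta=1$, then $A$ is a pair of questions: the pair $(u,v)$ when $\xi=1$, and a fresh uniform pair when $\xi=0$.

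**Claim 2.** *There is a constant $\kappa>0$ with the following property. If the formula is satisfiable, some predictor for $(X,A,Y)$ has $\mathrm{dep}=0$. If it is not, every predictor has $\mathrm{dep}\ge\kappa$.*

*Proof.* Fix a predictor $S$. Given $S=s$, let $\mu$ be the law of $(A^\circ,Y^\circ)$ and $q$ the law of $(u,v)$. Let $\bar q$ be uniform on pairs of questions. The conditional law of $(A,Y)$ is $\frac14$ times the following table.

| | label $y\ne *$ | label $*$ |
|---|---|---|
| group $a=(u,f)$ | $\mu(a,y)$ | $\mu(a)$ |
| group $(u,v)$ | $\bar q(u,v)\,\mu(y)$ | $q(u,v)$ |

The product of its marginals has the same form, with $\mu(a,y)$ replaced by $\mu(a)\mu(y)$, and with both $q$ and $\bar q$ replaced by $(q+\bar q)/2$. Hence

$$\mathrm{dep}(S)=\tfrac14\big(\mathrm{dep}^\circ+\theta\big),$$

where $\mathrm{dep}^\circ$ is dep computed for $(A^\circ,Y^\circ)$, and $\theta=\mathbb E_s\mathrm{TV}(q,\bar q)$.

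Suppose that the formula is satisfiable. Let $S$ be the random proof $\pi$, sampled from its conditional law given $X$. Given $\pi$, the questions are independent and uniform, and each determines its own answer. Thus $\mathrm{dep}^\circ=\theta=0$.

Suppose now that the formula is unsatisfiable. Let $P^*$ be the following law. Draw $s$ from $P$, and draw $u$ and $v$ independently and uniformly. Then draw $f\sim P(\cdot\mid s,u)$ and $f'\sim P(\cdot\mid s,v)$ independently. If a conditioning event is null, use any answer, subject to $f$ passing its tests. The law $P^*$ is within TV distance $\mathrm{dep}^\circ+2\theta$ of the true law of $(S,A^\circ,Y^\circ)$.

For fixed $s$, sample an answer to every question in advance. Each position belongs to exactly one $v$, so the answers $f'$ form a complete proof. This proof fails a test of at least $\eta_0m$ clauses.

For each such clause, the answer $f$ to the corresponding question $u$ passes that test. It must therefore disagree with some answer $f'$ on a position read by the test. Different clauses give different pairs $(u,v)$, because clauses of one color involve disjoint blocks.

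There are $O(m)$ pairs, so under $P^*$ the answers disagree with probability at least a constant $\eta_1>0$. Under the true law they never disagree. Hence $\mathrm{dep}^\circ+2\theta\ge\eta_1$, and we may take $\kappa=\eta_1/8$. ∎

**Step 4: amplification.** Let $(\mathbf X,\mathbf A,\mathbf Y)$ consist of $r$ independent copies $(X_i,A_i,Y_i)$ of $(X,A,Y)$.

**Claim 3.** *Suppose that every predictor for one copy has $\mathrm{dep}\ge\kappa$. Let $S$ be any predictor from $\mathbf X$, with joint law $P$. Let $Q$ be any law of $(S,\mathbf A,\mathbf Y)$ under which $\mathbf A$ and $\mathbf Y$ are independent given $S$. Then*

$$\omega:=\sum_{s,\mathbf a,\mathbf y}\min\big(P(s,\mathbf a,\mathbf y),\,Q(s,\mathbf a,\mathbf y)\big)\le e^{-\kappa^2r/25}.$$

*Proof.* Assume that $\omega>0$, and put $L=\ln(1/\omega)$. Define a probability law

$$P'(\mathbf x,s,\mathbf a,\mathbf y)=\frac1\omega\,P(\mathbf x,s,\mathbf a,\mathbf y)\,\min\Big(1,\frac{Q(s,\mathbf a,\mathbf y)}{P(s,\mathbf a,\mathbf y)}\Big).$$

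Then $P'\le P/\omega$, and the marginal of $P'$ on $(S,\mathbf A,\mathbf Y)$ is at most $Q/\omega$. Both corresponding KL divergences are thus at most $L$.

Let $S_i=(S,A_{<i},Y_{<i})$, and let $I'$ denote mutual information under $P'$. The chain rule and the conditional product form of $Q$ give

$$\sum_iI'(A_i;Y_i\mid S_i)\le I'(\mathbf A;\mathbf Y\mid S)\le\mathrm{KL}(P'_{S\mathbf{AY}}\,\|\,Q)\le L.\tag{2}$$

Let $P'_i$ be the law of $(X_i,S_i,A_i,Y_i)$ under $P'$, and define

$$P_i(x,s,a,y)=P(X_i=x)\,P'(S_i=s\mid X_i=x)\,P(A_i=a,Y_i=y\mid X_i=x).$$

The middle factor is chosen arbitrarily where it is undefined. The law $P_i$ is that of a valid predictor for one copy, so its dep is at least $\kappa$.

By the chain rule and convexity of KL, and with $\mathbb E'$ denoting expectation under $P'$,

$$\mathrm{KL}(P_i'\|P_i)\le\mathrm{KL}(P'_{X_i}\|P_{X_i})+\mathbb E'\,\mathrm{KL}\big(P'(A_i,Y_i\mid\mathbf X,S_i)\,\big\|\,P(A_i,Y_i\mid X_i)\big).$$

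Under $P$ the $X_i$ are independent. Given $(\mathbf X,S)$, the pairs $(A_i,Y_i)$ are independent with laws $P(\cdot\mid X_i)$. Summing over $i$ therefore gives

$$\sum_i\mathrm{KL}(P_i'\|P_i)\le\mathrm{KL}(P'\|P)\le L.\tag{3}$$

For some $i$, the $i$-th terms of (2) and (3) are both at most $2L/r$. By Pinsker's inequality, both the dep of $P_i'$ and $\mathrm{TV}(P'_i,P_i)$ are at most $\sqrt{L/r}$.

It remains to compare the two values of dep. Suppose that two laws of $(S,A,Y)$ are at distance $\tau$, and write $\tilde P=P_{SA}P_{Y|S}$. Changing the first factor moves $\tilde P$ by at most $\tau$. Changing the second moves it by at most $2\tau$, by the triangle inequality applied to the marginals on $S$ and on $(S,Y)$. So the two values of dep differ by at most $4\tau$.

It follows that $\kappa\le5\sqrt{L/r}$, which is the claim. ∎

**Step 5: dilution.** Choose a constant $r$ with $e^{-\kappa^2r/25}\le\eta$. The final instance has protected attribute $\mathbf A$ and label $\mathbf Y$. An independent coin selects its feature from three disjoint sets of symbols:

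$$X'=\begin{cases}\mathbf X&\text{with probability }\delta,\\ \bot&\text{with probability }\alpha,\\ \mathbf Y&\text{with probability }1-\alpha-\delta.\end{cases}$$

The table is computed in time $2^{O(r\sqrt m)}=2^{\tilde O(\sqrt N)}$.

Suppose that the formula is satisfiable. In the first case, apply the predictor of Claim 2 independently to each copy, using a separate set of output symbols. In the other two cases, output $X'$. Only the output $\bot$ can violate sufficiency, and it has probability $\alpha$ in every group. Given the label, the output has the same law in every group except in the first case, which has probability $\delta$. Thus $\Delta_g^{\rm suff}\le\alpha$ and $\Delta_g^{\rm sep}\le\delta$ for every $g$.

Suppose that the formula is unsatisfiable. The assertion is trivial if $\alpha+\delta=0$, so assume otherwise. For any predictor $S$, the law of $(S,\mathbf A,\mathbf Y)$ has the form

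$$P=(\alpha+\delta)P^{(1)}+(1-\alpha-\delta)P^{(2)},$$

where $P^{(1)}$ is conditioned on the first two cases. Under $P^{(1)}$, the variable $S$ is a predictor from $\mathbf X$. Claim 3 with $Q=\tilde P$ gives

$$1-\mathrm{dep}(S)=\sum\min(P,\tilde P)\le\sum\min(P^{(1)},\tilde P)+1-\alpha-\delta\le\eta+1-\alpha-\delta .$$

Since dep is an average of the groups' sufficiency gaps, some group has gap at least $\alpha+\delta-\eta$. ∎

### A.3 Proof of Theorem 3

Consider the linear program over classifiers with the constraints

$$P(\hat Y=\cdot)=P(Y=\cdot),\qquad P(\hat Y\ne Y)\le2\ell,\qquad\Delta^{\rm sep}_g(\hat Y)\le\delta_g,\qquad\mathcal L_g\le3\alpha_g+\delta_g .$$

**Every solution has the stated guarantees.** Put $h'_g(z)=P_g(\hat Y=z)/P(\hat Y=z)$. Then

$$\Delta_g^{\rm suff}(\hat Y)=\frac12\sum_{y,z}\big|Q_g(y,z)-h'_g(z)Q(y,z)\big| .$$

By the first constraint,

$$\frac12\sum_{y,z}\big|h_g(z)-h'_g(z)\big|\,Q(y,z)=\mathrm{TV}\big(P_g(Y),P_g(\hat Y)\big).$$

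The triangle inequality gives $\Delta_g^{\rm suff}(\hat Y)\le\mathcal L_g$.

**The program is feasible.** Let $S$ meet the budget, put $p_s=P(Y=\cdot\mid S=s)$, and draw $\hat Y$ from $p_S$. Then $Q(y,z)=\sum_sP(s)p_s(y)p_s(z)$ is symmetric, which gives the first constraint. Separation is inherited from $S$. As in Cover and Hart [1967],

$$P(\hat Y\neq Y)=\mathbb E\big[1-\|p_S\|_2^2\big]\le2\,\mathbb E\big[1-\max_yp_S(y)\big]\le2\ell .$$

Define the symmetric law $\tilde Q_g(y,z)=\sum_sP_g(s)p_s(y)p_s(z)$. Sufficiency of $S$ gives $\mathrm{TV}(Q_g,\tilde Q_g)\le\alpha_g$. The first marginal of $Q_g$ is $P_g(Y)$, and both marginals of $\tilde Q_g$ equal $P_g(\hat Y)$. So the second term of $\mathcal L_g$ is at most $\alpha_g$.

For the first term, let $F(y,z)=h_g(y)Q(y,z)$. Separation gives $\mathrm{TV}(Q_g,F)\le\delta_g$. Since $Q$ is symmetric, the first term of $\mathcal L_g$ equals $\mathrm{TV}(Q_g,F^\top)$. Since $\tilde Q_g$ is symmetric,

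$$\mathrm{TV}(Q_g,F^\top)\le\alpha_g+\mathrm{TV}(\tilde Q_g,F^\top)=\alpha_g+\mathrm{TV}(\tilde Q_g,F)\le2\alpha_g+\delta_g .$$

Hence $\mathcal L_g\le3\alpha_g+\delta_g$.

For the last assertion of the theorem, minimize $\max_g\max(\mathcal L_g,\Delta_g^{\rm sep})$ subject to the first two constraints. Applying the construction above to any predictor $S$ with error at most $\ell$ gives a feasible point of value at most $4\Phi(S)$. The minimizer therefore has $\Phi\le4\,\mathrm{OPT}(\ell)$. ∎
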